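# Adversarial Robustness: Being fooled $d^2$ times is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every hypothesis class of VC dimension $d$ has an adaptive defense against unrestricted attacks. The learner publishes classifiers that may reject inputs. The adversary sees the current classifier in full, knows the distribution and the ground truth, and may answer with any point of the feature space. As in the model of Głuch and Urbanke, its answers do not depend on earlier rounds. Every classifier we publish is correct on a $1-\epsilon$ fraction of natural inputs, and over an infinite interaction the adversary succeeds only $O(d^2)$ times, independently of $\epsilon$. The defense runs on an empirical risk minimization oracle and extends to adversaries with bounded memory.

We also show that the quadratic bound is optimal. For some classes every learner suffers $\Omega(d^2)$ successful attacks, whatever its finite budget of labeled examples.

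## 1 Introduction

Defenses against adversarial examples tend to follow a cycle. An attack is found, a detector is trained to catch it, and the attack is rerun against the detector and succeeds again (Carlini and Wagner, 2017). In this paper we ask whether the defender can force this cycle to end, and how long that takes.

The question comes from Głuch and Urbanke (2021). They proposed a defense that uses the attacks it suffers to become provably robust, with no restriction on the perturbations. Their theorem shows that a learner either reaches error $\epsilon$ in $d\cdot\mathrm{polylog}(1/\epsilon)$ rounds, or finds a classifier on which the adversary is not *strong*. Here strong means that the adversary samples exactly from the data distribution conditioned on an error. They point out what remains to be done. An adversary that is not strong may still fool the classifier every time, so a detector is still needed. Moreover, their learner has to expose auxiliary classifiers, which can be very inaccurate.

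We construct such a detector for every VC class, and every classifier we expose is accurate. The construction has three ingredients.

First, we measure how much room the adversary has left. We take a fresh unlabeled sample and count how many of its points could be errors simultaneously, given the recorded attacks. This number is $O(d)$ on average. A point is suspicious if adding it to the sample raises the number, which is rare for natural points.

Second, we let several independent samples vote on which points are suspicious. This limits how far an attack can be tailored to our particular samples.

Third, we delay learning. We collect $O(d)$ successful attacks, each against a freshly drawn detector, and only then update. A single attack may teach us nothing about fresh data, but a batch reduces the adversary's room by a constant.

So $O(d)$ batches of $O(d)$ attacks suffice. A matching lower bound shows that both factors of $d$ are needed.

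The result has limits. Unlike the learner of Głuch and Urbanke, ours draws natural examples. The number of unlabeled ones grows with the dual VC dimension. On infinite feature spaces we need a bound on the adversary's memory.

## 2 Models of learning and attack

**Notation.** We write $[n]=\{1,\dots,n\}$. To avoid questions of measurability, the feature space $X$ is countable. The class $\mathcal H\subseteq\{-1,+1\}^X$ has VC dimension at most $d$. Its dual class, which consists of the maps $g\mapsto g(x)$ for $x\in X$, has VC dimension at most $d^*$. We take $d,d^*\ge1$, and one can always take $d^*<2^{d+1}$ (Assouad, 1983). The distribution $\mathcal D$ and the ground truth $h$ are unknown to the learner.

A *selective classifier* is a map $f:X\to\{-1,+1,\bot\}$, where $\bot$ means rejection. Its risk counts both errors and rejections:
$$R(f):=\mathbb P_{x\sim\mathcal D}[f(x)\ne h(x)].$$
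A point $x$ *fools* $f$ if $f(x)=-h(x)$.

**Definition 1 (Adversary).** An adversary with $s$ bits of memory has at most $2^s$ states. Given a selective classifier and its current state, it outputs a point of $X$ and a new state, by an arbitrary randomized rule. The rule may depend on $\mathcal D$, on $h$ and on the learning algorithm. If $s=0$, the adversary is *memoryless*.

The adversaries of Głuch and Urbanke, strong or not, are memoryless. So is any attack algorithm that is run from scratch on the deployed model, however long it runs.

**Definition 2 (Adversarial learning game).** In each round $t=1,2,\dots$ the learner may draw labeled or unlabeled examples from $\mathcal D$. It then publishes a selective classifier $f_t$. The adversary receives the whole function $f_t$, including its rejection region, and returns a point $x_t$. The learner is told $x_t$ and $h(x_t)$. The round is a *successful attack* if $x_t$ fools $f_t$.

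## 3 Main results

All proofs are in the appendix.

**Theorem 1.** Let $\epsilon,\delta\in(0,\frac12)$, let $\alpha\in(0,1]$, and let $s\ge0$ be an integer. There is a learner such that for every $\mathcal D$, every $h\in\mathcal H$ and every adversary with $s$ bits of memory, with probability at least $1-\delta$:

- $R(f_t)\le\epsilon$ for every $t$;
- the number of successful attacks in the entire game is at most
$$M=O\!\left(\frac{(s+1)\,d^2}{\alpha}+\log\frac1\delta\right).$$

On the same event the learner draws $O\big((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon^{1+\alpha}\big)$ labeled examples and $O(Mrd/(\alpha\epsilon))$ unlabeled examples, where $r=d^*+\log(M/\delta)$. Evaluating $f_t$ at a point takes $O(r)$ calls to a weighted empirical risk minimization (ERM) oracle for $\mathcal H$.

For memoryless adversaries and fixed $\alpha,\delta$, this is $O(d^2)$ successful attacks. The choice $\alpha=1/\log_2(1/\epsilon)$ gives $O(d^2\log\frac1\epsilon)$ attacks with the usual labeled sample size of ERM.

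**Theorem 2.** Let $d\ge100$ and $T=\lfloor d/100\rfloor^2$. There is a class $\mathcal H$ of VC dimension at most $d$ with the following property. For every $n$, and every learner that draws at most $n$ examples in the first $T$ rounds, there are $\mathcal D$, $h\in\mathcal H$ and a memoryless adversary such that, with probability at least $0.99$, every round $t\le T$ with $R(f_t)\le\frac12$ is a successful attack.

The optimal number of successful attacks by a memoryless adversary is therefore $\Theta(d^2)$, in the worst case over classes. A class of infinite VC dimension is not even PAC learnable. So the classes that can be defended in this sense are exactly the learnable ones.

## 4 Discussion

Earlier guarantees against unrestricted test points rely on one of three assumptions.

The first is that the attack is fixed before the rejection rule. Goldwasser et al. (2020) handle every VC class, but their learner sees the test points before choosing what to reject. Yu and Blanchard (2026) and Blanchard et al. (2026) handle every VC class online when the adversary is oblivious to the learner.

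The second is that $\mathcal D$ is known exactly. Goel et al. (2023) then obtain $O(d^2\log\frac1\epsilon)$ mistakes at rejection rate $\epsilon$. Blanchard et al. (2026) improve this to $O(d\log\frac1\epsilon)$. Theorem 2 holds at constant $\epsilon$, so no finite budget of examples can replace this knowledge.

The third is structure beyond the VC dimension. Finite Littlestone dimension is used in learning from attack oracles (Montasser et al., 2021) and from symmetric counterexamples (Braverman et al., 2026). With rejection, adaptive attacks have been handled under finite reduction dimension (Yu and Blanchard, 2026; Blanchard et al., 2026), inference or certificate dimension (Edelman and Goel, 2026), and bracketing conditions (Montasser, 2026).

To our knowledge, Theorem 1 is the first guarantee that needs none of the three. The online models with rejection cited above are harder than ours in two respects: the learner is not told which examples are natural, and an adaptive adversary has unlimited memory. We make no claim about those models.

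**What does the defense reach?** Suppose the adversary is memoryless and returns a fooling point whenever one exists. After at most $M$ rounds, the published classifier has risk at most $\epsilon$ and *no adversarial example anywhere in $X$*. From then on it is safe against every attacker. This is reliable and probably useful learning in the sense of Rivest and Sloan (1988), which is impossible from random examples alone even for simple classes (Kivinen, 1995). Theorem 1 achieves it for every VC class with $O(d^2)$ counterexamples chosen by an arbitrary fixed rule.

**Why both attacks and rejection?** Suppose $h$ has a single negative point, hidden at random in a very large domain. Natural examples will not find it, and an accurate classifier is likely to call it positive. So the learner has to learn from attacks.

Without rejection, choose $h$ by a random path in a shattered tree (Littlestone, 1988). Let the adversary return the first misclassified point on that path. This adversary is memoryless, and each answer reveals only a constant expected number of new steps of the path. Even for thresholds, the number of attacks is then not bounded in terms of $d$.

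**Where do the techniques come from?** Searching by ERM for hypotheses that disagree with the classifier is the idea behind Rejectron (Goldwasser et al., 2020). Potentials that bound mistakes, and bound rejections by a leave-one-out argument, appear in Goel et al. (2023) and Edelman and Goel (2026). Blanchard et al. (2026) average such potentials over blocks of clean data. Uniform convergence for the dual class is used by Moran and Yehudayoff (2016) and Montasser et al. (2019). Our symmetrization follows Rakhlin et al. (2011). The main new step is to combine dual uniform convergence with delayed updates (Lemmas 3 and 4), which removes the structural assumptions.

The lower bound uses secret sharing (Shamir, 1979). As in adaptive data analysis (Hardt and Ullman, 2014), its adversary treats seen and unseen data differently.

## 5 The Detector

Fix a base classifier $f_0:X\to\{-1,+1\}$ and a nonempty set $V\subseteq\mathcal H$ of hypotheses close to it. If $g$ were the ground truth, the error set of $f_0$ would be $E_g:=\{x:g(x)\ne f_0(x)\}$. The family $\mathcal E:=\{E_g:g\in V\}$ has VC dimension at most $d$. Throughout this section we assume
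$$\mathcal D(E)\le a:=2^{-15}\epsilon^{1+\alpha}\qquad\text{for all }E\in\mathcal E.\tag{1}$$
For Theorem 1, $V$ will be the version space of a labeled sample and $f_0$ one of its members.

The base classifier never changes. We look for a rejection region of mass at most $\epsilon$ that contains all the errors the adversary can find. We cannot reject the union of $\mathcal E$, which may be all of $X$.

### 5.1 The Algorithm

Let $C$ be a sufficiently large absolute integer constant, and set
$$B:=d\lceil24/\alpha\rceil,\quad \ell:=\lceil2^{10}B/\epsilon\rceil,\quad k:=C(s+1)d,\quad r_p:=\lceil C(d^*+\ln(kp/\delta))\rceil.$$

**Definition 3 (Voters and flags).** For finite lists $N$ and $F$ of points, counted with multiplicity, put
$$\mathrm{val}_N(E,F):=|F\cap E|-\frac{|N\setminus E|}{k},\qquad \mathrm{opt}_N(F):=\max_{E\in\mathcal E}\mathrm{val}_N(E,F).$$
A *voter* is an unlabeled sample $F\sim\mathcal D^\ell$. It *flags* $x$ if appending $x$ to $F$ increases $\mathrm{opt}_N(F)$. A *candidate* of $F$ is a set $E\in\mathcal E$ with $\mathrm{val}_N(E,F)>\mathrm{opt}_N(F)-1$.

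**Observation.** A voter flags $x$ if and only if $x$ lies in one of its candidates.

> **Algorithm 1 (Detector)**
>
> Start with an empty list $N$. For each phase $p=1,2,\dots$:
>
> 1. For $i=1,\dots,k$:
>    - Draw $r_p$ fresh independent voters.
>    - Let $f(x)=\bot$ if more than $r_p/8$ of them flag $x$, and $f(x)=f_0(x)$ otherwise.
>    - Publish $f$ in every round until some point $b_i$ fools it.
> 2. Append $b_1,\dots,b_k$ to $N$.

### 5.2 Proof of correctness

Our potential is $\Phi(N):=\mathbb E_F[\mathrm{opt}_N(F)]$, where $F$ is a fresh voter. It never increases when $N$ grows. The first lemma shows that it starts small.

**Lemma 1.** If $Y\sim\mathcal D^{\ell+1}$, then $\mathbb E\max_{E\in\mathcal E}|Y\cap E|\le2B$.

**Lemma 2.** For every fixed $N$, a classifier built from $r$ fresh voters rejects $\mathcal D$-mass at most $\epsilon$, except with probability $e^{-r/512}$.

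We would like every successful attack $b$ to lower $\Phi$. This would follow if fresh voters rarely flagged $b$. But we only know that the voters *in use* rarely flag it, and $b$ was chosen after seeing them. The flagged sets are unions of many members of $\mathcal E$, so the VC bounds for $\mathcal H$ do not apply to them.

We therefore study the distribution of attacks. Fix the history up to the start of a phase. For a state $z$, draw a classifier as in the algorithm and run the adversary against it from state $z$. Let $Q_z$ be the law of the first fooling point, over both the voters and the adversary's coins. If there is no such point, the outcome is a symbol $*$ that belongs to no $E\in\mathcal E$. Put
$$\mu_z(F):=\sup\{Q_z(E):E\text{ is a candidate of }F\}.$$

**Lemma 3.** For every state $z$, a fresh voter satisfies $\mathbb E_F[\mu_z(F)]\le\frac14$.

The candidates of a fresh voter may together cover all attacks. The lemma says that, on average, no single candidate covers more than a quarter of them. A batch of $k$ attacks exposes this for all candidates at once.

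**Lemma 4.** Given the history before a phase, the probability that the phase is completed and lowers $\Phi$ by less than $\frac12$ is at most $e^{-k/256}$.

These lemmas give our main technical statement. It makes no assumption on $h$.

**Theorem 3.** Assume (1), and let $h:X\to\{-1,+1\}$ be arbitrary. Against any adversary with $s$ bits of memory, Algorithm 1 satisfies the following with probability at least $1-\delta$. Every published classifier rejects $\mathcal D$-mass at most $\epsilon$. At all times, the number of successful attacks so far is at most
$$k(8B+1)+512\ln(2/\delta)+4\kappa,$$
where $\kappa$ is the least number of these attacks misclassified by a member of $V$.

Theorem 1 follows from the case $h\in V$, in which $\kappa=0$.

## 6 The Quadratic Lower Bound

We build $q=\lfloor d/100\rfloor$ blocks, each of which supplies $q$ attacks that look like natural points. Inside a block, the description of the negative points is secret-shared among them, so $q$ of them do not expose it. This costs about $q$ in VC dimension.

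Independent blocks would cost $q^2$ in total. We avoid this by arranging that any three negative points of a block determine all earlier blocks. Only one block at a time then contributes its full dimension. The difficulty is to add this information without making attacks recognizable.

### 6.1 The Construction

Fix $n$, let $T=q^2$ and $W:=20q(n+T)$, and let $m$ be large in terms of $n$ and $q$. Each block $j\in[q]$ has *buckets* $w\in[W]$ and *pools* $(j,i,P,w)$. Here $i\in[q]$ is the *level* of the pool, and $w\in P\subseteq[W]$ with $|P|\le n+T$. Each bucket and each pool has $m$ members of its own. Let $\Lambda$ be the total number of members in a block.

**The feature space.** We define finite sets $X_1,\dots,X_q$ in order, and write $X_{\le j}=X_1\times\dots\times X_j$. Let $S_j$ be the set of all tuples $(C_1,\dots,C_{j-1})$ with $C_l\subseteq X_{\le l}$. Put $U_j:=[\Lambda+m^2\Lambda^2|S_j|^{q+1}]$ and
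$$X_j:=U_j\times S_j^{U_j}\times\mathbb F_j\times\mathbb G_j.$$
An element $(u,K,\beta,\gamma)$ has a *type* $u$, a *table* $K:U_j\to S_j$, and two *shares* $\beta,\gamma$.

Here $\mathbb F_j$ and $\mathbb G_j$ are prime fields with more than $|U_j|$ elements, so types are distinct nonzero field elements. We take $\mathbb F_j$ large enough to contain a copy of $S_j$. We take $\mathbb G_j$ large enough to contain a distinct code for every subset of $X_{\le j-1}\times U_j\times S_j^{U_j}\times\mathbb F_j$. The feature space is $X_{\le q}$ together with a point $x_0$ that is always positive.

**The class.** The type, table and shares of a point of $X_{\le j}$ are those of its last component.

**Definition 4 (Admissible sets).** For $\sigma\in S_j$, a set $C_j\subseteq X_{\le j}$ is *$\sigma$-admissible* if its points have distinct types and can be assigned levels so that:

1. $K(u')=\sigma$ whenever a point with table $K$ has a lower level than a point of type $u'$;
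2. on each level $i$ we have $\beta=\varphi_i(u)$, for a polynomial $\varphi_i$ of degree at most $2$ with $\varphi_i(0)=\sigma$;
3. on all of $C_j$ we have $\gamma=\psi(u)$, for a polynomial $\psi$ of degree at most $q+1$ such that $\psi(0)$ is the code of $C_j$ with the coordinate $\gamma$ deleted.

The class $\mathcal H_n$ has one hypothesis for each sequence $C_1,\dots,C_q$ in which every $C_j$ is $(C_1,\dots,C_{j-1})$-admissible. This hypothesis labels $x$ negative exactly when, for some $j$, the prefix of $x$ of length $j$ lies in $C_j$.

**The random instance.** We generate the blocks in order. In block $j$, put $\sigma=(C_1,\dots,C_{j-1})$ and give all members distinct, uniformly random types. A *natural component from bucket $w$* has the type of a uniformly random member of that bucket, a uniform table and uniform shares.

Each member of a pool $(j,i,P,w)$ receives a point of $X_{\le j}$ as follows.

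- Its first $j-1$ components are independent natural components from bucket $w$ of the earlier blocks.
- Its type is the member's type.
- Its table is drawn uniformly and independently. It is then overwritten with $\sigma$ at the types of all block-$j$ members of higher-level pools and of buckets outside $P$.
- Its shares are given by polynomials $\varphi_1,\dots,\varphi_q,\psi$, drawn once for the block. They have the constant terms required by Definition 4 and independent uniform remaining coefficients.

These points form $C_j$, and the resulting hypothesis is $h$.

Let $\mathcal D_w$ be the law of $q$ independent natural components from bucket $w$, one per block. Let $\mathcal D$ be the average of the $\mathcal D_w$. To *draw from a pool* $(j,i,P,w)$, take the point of a uniformly random member and complete it with natural components from bucket $w$ of the later blocks. Such a draw is always negative. We call $\mathcal D_w$ and the pools $(j,i,P,w)$ *sources with bucket $w$*.

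### 6.2 Proof of correctness

**Lemma 5.** The VC dimension of $\mathcal H_n$ is less than $100q$.

**Lemma 6.** Fix a list of fewer than $n+T$ sources and a pool $(j,i,P,w)$, whose law we denote by $Q$. Suppose that:

- (i) the list contains no pool of a block after $j$;
- (ii) at most $q-1$ entries are pools of block $j$, and each such pool $(j,i',P',w')$ has $i'<i$ and $w\notin P'$;
- (iii) the bucket of every source in the list belongs to $P$.

Generate the instance, and let $\tau$ consist of one independent draw from each entry of the list. Then every map $\tau\mapsto f_\tau$ to selective classifiers satisfies
$$\mathbb E\big[(Q(f_\tau=+1)-\mathcal D_w(f_\tau=+1))^2\big]=O_{n,q}(1/m).$$

So a classifier that accepts natural points must also accept some pool at the next level. The adversary does not know the learner's sample or the round number. It therefore searches the pools in order and uses the first one that the classifier accepts often enough. The proof of Theorem 2 shows that this search takes at least $q$ rounds to leave each block.

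## 7 The Detector as a Wrapper

Theorem 3 does not require $f_0\in\mathcal H$, so the detector can protect a model trained by any method. Given $f_0$, draw $O((d\log\frac1a+\log\frac1\delta)/a)$ unlabeled examples. Let $V$ consist of the hypotheses that disagree with $f_0$ on at most an $a/2$ fraction of them. By Fact (c) in the appendix, with probability $1-\delta$ condition (1) holds and $V$ contains every hypothesis within distance $a/4$ of $f_0$.

If $h\in\mathcal H$ and $R(f_0)\le a/4$, we obtain the attack bound of Theorem 1 using no labels except those of the attacks. If $h\notin\mathcal H$, the term $4\kappa$ accounts for the attacks that also fool the best member of $V$.

On a finite feature space the same rule handles unlimited memory, at the price of a sample size that grows with $\log|X|$.

**Proposition 4.** Let $X$ be finite and assume (1). Run Algorithm 1 with $k=1$ and $r_p=\lceil C\ln(|X|p/\delta)\rceil$. Against any adversary, with probability at least $1-\delta$, every classifier rejects mass at most $\epsilon$ and the number of successful attacks is at all times at most $\frac43(2B+\kappa)$.

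This is consistent with Theorem 2, whose instances have $\log|X_{\le q}|$ much larger than $n$.

## 8 Conclusions and Open Problems

The adaptive defense proposed by Głuch and Urbanke exists for every learnable class. It needs no restriction on perturbations, no assumption on the distribution of attacks, and no hardness assumption. Against memoryless adversaries its optimal worst-case cost is $\Theta(d^2)$ successful attacks.

We have not determined the best dependence on the memory $s$, or how the number of attacks trades off against the number of natural examples. It would also be useful to know for which classes the ERM calls at prediction time can be replaced by a small explicit detector.

## References

- Assouad, P. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
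- Braverman, M., Livni, R., Mansour, Y., Moran, S., and Nissim, K. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
- Carlini, N. and Wagner, D. Adversarial examples are not easily detected: Bypassing ten detection methods. *AISec*, 2017.
- Edelman, E. and Goel, S. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
- Głuch, G. and Urbanke, R. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.
- Goel, S., Hanneke, S., Moran, S., and Shetty, A. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
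- Kivinen, J. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- Li, Y., Long, P. M., and Srinivasan, A. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Montasser, O. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.
- Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *JACM*, 2016.
- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning: Stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.
- Rivest, R. L. and Sloan, R. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
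- Shamir, A. How to share a secret. *Communications of the ACM*, 1979.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Yu, J. and Blanchard, M. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

## A Proofs

We use three standard facts about a family of sets of VC dimension at most $v\ge1$. See Vershynin (2018, Chapter 8) for (a) and (b), and Li et al. (2001) for (c).

- **(a)** It has at most $\sum_{i\le v}\binom\nu i\le(e\nu/v)^v$ traces on $\nu\ge v$ points.
- **(b)** On $r$ i.i.d. points, the expected supremum over the family of the absolute difference between frequency and probability is at most $C_0\sqrt{v/r}$, for an absolute constant $C_0$.
- **(c)** Let $\eta\in(0,\frac12)$. On $O((v\log\frac1\eta+\log\frac1\delta)/\eta)$ i.i.d. points, with probability at least $1-\delta$, every set of probability above $\eta$ has frequency above $\eta/2$, and every set of probability at most $\eta/4$ has frequency at most $\eta/2$.

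### Proof of Lemma 1

Extend $Y$ by a sample $Y'$ of $\lfloor B/a\rfloor$ further points. The total number $\nu$ of points satisfies $B/a\le\nu\le2B/a$. Write $c=\lceil24/\alpha\rceil$, so that $B=cd$. Since $\ell+1\le2^{11}B/\epsilon$,
$$\frac{8(\ell+1)}{\nu}\le\frac{\epsilon^\alpha}2,\qquad\frac{e\nu}d\le\frac{2^{18}c}{\epsilon^2}.$$

Fix an integer $j\ge B$, and let $\pi_j$ be the probability that some $E$ has $|Y\cap E|\ge j$. Given $Y$, choose such an $E$ if there is one. By (1) and Markov's inequality, $|Y'\cap E|\le2j$ with probability at least $\frac12$. Hence
$$\pi_j\le2\,\mathbb P[\exists E:\ |Y\cap E|\ge j,\ |Y'\cap E|\le2j].$$

Fix the $\nu$ points and split them at random into $Y$ and $Y'$. A trace of size $u$ can witness the event only if at least $v:=\max(j,\lceil u/3\rceil)$ of its points fall in $Y$. This has probability at most
$$\binom uv\Big(\frac{\ell+1}\nu\Big)^v\le\Big(\frac{8(\ell+1)}\nu\Big)^v\le(\epsilon^\alpha/2)^j.$$
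By Fact (a), for $i\ge0$,
$$\pi_{B+i}\le2\Big[\frac{2^{18}c}{\epsilon^2}(\epsilon^\alpha/2)^c\Big]^d2^{-i}\le2^{-i},$$
because $\alpha c\ge2$ and $2^{18}c\,2^{-c}\le\frac12$ for $c\ge24$. The expectation is therefore at most $B+\sum_{i\ge1}2^{-i}\le2B$. ∎

### Proof of Lemma 2

Let $Y=(y_1,\dots,y_{\ell+1})\sim\mathcal D^{\ell+1}$, let $Y_{-i}$ omit $y_i$, and let $E$ attain $\mathrm{opt}_N(Y)$. If $y_i\notin E$, then
$$\mathrm{opt}_N(Y_{-i})\ge\mathrm{val}_N(E,Y_{-i})=\mathrm{opt}_N(Y),$$
so $Y_{-i}$ does not flag $y_i$. Thus $Y_{-i}$ flags $y_i$ for at most $|Y\cap E|$ indices $i$. By exchangeability and Lemma 1, the expected mass flagged by a voter is at most $2B/(\ell+1)\le\epsilon/512$.

Call a voter *heavy* if it flags mass above $\epsilon/16$. This has probability at most $1/32$. By Hoeffding's inequality, at most $r/16$ voters are heavy, except with probability $e^{-r/512}$. In that case every rejected point is flagged by more than $r/16$ voters that are not heavy. The masses flagged by all such voters sum to at most $r\epsilon/16$, so the rejected mass is at most $\epsilon$. ∎

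### Proof of Lemma 3

Fix any rule that assigns to each $F\in X^\ell$ a hypothesis $g_F\in V$ whose set $E(F):=E_{g_F}$ is a candidate of $F$. The rule may depend on $Q_z$, which is a fixed distribution. Put $\rho(x):=\mathbb P_F[x\in E(F)]$ and $\rho(*):=0$. Then
$$\mathbb E_F[Q_z(E(F))]=\mathbb E_{b\sim Q_z}[\rho(b)].$$

Generate $b\sim Q_z$ by the experiment that defines $Q_z$, and let $F_1,\dots,F_r$ be the voters in that experiment. Put
$$\Delta:=\sup_{x\in X}\Big|\rho(x)-\frac1r\sum_{i=1}^r\mathbf 1[x\in E(F_i)]\Big|.$$
The hypotheses $g_{F_i}$ are i.i.d. For each $x$, the set $\{g:x\in E_g\}$ is $\{g:g(x)=+1\}$ or its complement, and complementing does not change an absolute deviation. Fact (b) for the dual class therefore gives $\mathbb E\Delta\le C_0\sqrt{d^*/r}\le\frac18$.

If $b\ne*$, then $b$ was not rejected. By the Observation, it lies in at most $r/8$ of the sets $E(F_i)$. So $\rho(b)\le\frac18+\Delta$ always holds, and $\mathbb E_F[Q_z(E(F))]\le\frac14$. Finally, choose the rule so that $Q_z(E(F))\ge\mu_z(F)-\eta$ for every $F$, and let $\eta\to0$. ∎

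### Proof of Lemma 4

Let $z_i$ be the adversary's state when the $i$-th classifier of the phase is first published. The list $N$ is fixed during the phase and the voters are fresh. So, given the past, the law of $(b_i,z_{i+1})$ depends only on $z_i$, and $b_i\sim Q_{z_i}$. If $b_i=*$, the phase is never completed. For the analysis we then continue the chain with $z_{i+1}=z_i$.

We claim that, except with probability $e^{-k/256}$,
$$\sum_{i=1}^k\big(\mathbf 1[b_i\in E]-Q_{z_i}(E)\big)\le\frac k4\qquad\text{for all }E\in\mathcal E.\tag{2}$$

To prove this, generate the chain as follows. For every $i\in[k]$ and every state $z$, draw in advance two independent transitions from $z$. At step $i$, a fair coin selects one of the two transitions for $(i,z_i)$. Let $b_i'$ be the point of the other transition. Given the trajectory, the $b_i'$ are independent with laws $Q_{z_i}$.

If (2) fails, fix a violating $E$. By Chebyshev's inequality, $\sum_i(\mathbf 1[b_i'\in E]-Q_{z_i}(E))\le k/8$ with probability at least $1-16/k\ge\frac12$. So the probability that (2) fails is at most
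$$2\,\mathbb P\Big[\exists E:\ \sum_i\big(\mathbf 1[b_i\in E]-\mathbf 1[b_i'\in E]\big)>k/8\Big].$$

Condition on all transitions drawn in advance. They contain at most $k2^{s+1}$ points. For each trace on these points, the sum is a martingale in the coins, with increments in $[-1,1]$. Azuma's inequality and Fact (a) bound the last display by
$$2\,(ek2^{s+1}/d)^d\,e^{-k/128}.$$
For $k=C(s+1)d$ and $C$ large, this is at most $e^{-k/256}$. The claim follows.

Now suppose that (2) holds and the phase is completed, with new list $N'$. Fix any $F$, and put $\bar\mu(F):=\frac1k\sum_i\mu_{z_i}(F)$. By (2), every candidate of $F$ with respect to $N$ misses at least a fraction $\frac34-\bar\mu(F)$ of the batch. Its value drops by at least that amount. Every other set already has value at most $\mathrm{opt}_N(F)-1$. Therefore
$$\mathrm{opt}_{N'}(F)\le\mathrm{opt}_N(F)-\tfrac34+\bar\mu(F).$$
Averaging over a fresh $F$ and applying Lemma 3 gives $\Phi(N')\le\Phi(N)-\frac12$. ∎

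### Proof of Theorem 3

By Lemma 2, the probability that some classifier rejects mass above $\epsilon$ is at most $\sum_pk\,e^{-r_p/512}\le\delta/2$, for $C$ large.

Let $I_p$ indicate that phase $p$ is completed and lowers $\Phi$ by less than $\frac12$. By Lemma 4, the products $\prod_{p\le L}\frac12e^{kI_p/256}$ form a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\delta/2$ they never exceed $2/\delta$. Since $k\ge512$, we then have
$$\sum_{p\le L}I_p\le\frac L2+\frac{256}k\ln\frac2\delta\qquad\text{for all }L.$$

Consider any time at which exactly $L$ phases are complete. Lemma 1 gives $\Phi(\emptyset)\le2B$. A successful attack lies outside $E_g$ exactly when $g$ misclassifies it, so $\Phi(N)\ge-\kappa/k$. As $\Phi$ never increases,
$$\frac12\Big(L-\sum_{p\le L}I_p\Big)\le2B+\frac\kappa k.$$
The two displays give $kL\le8Bk+4\kappa+512\ln(2/\delta)$. The current phase contributes at most $k$ further attacks. ∎

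### Proof of Theorem 1

We apply Theorem 3 with $\epsilon/2$ and $\delta/2$, and with the corresponding value of $a$. Draw a labeled sample, let $V$ be the set of hypotheses consistent with it, and pick $f_0\in V$. By Fact (c), the stated sample size ensures that, with probability $1-\delta/2$, all members of $V$ have risk at most $a/2$. Then (1) holds. Since $h\in V$, we have $\kappa=0$, which gives the bound on $M$. Every published classifier has risk at most $\epsilon/2+a/2\le\epsilon$.

At most $M+1$ classifiers are built. Each uses $O(d^*+\log(M/\delta))$ voters of size $O(d/(\alpha\epsilon))$.

Finally, $\mathrm{opt}_N(F)$ is computed by one weighted ERM call. Give each $x\in F$ the label $-f_0(x)$ and weight $1$. Give each point of $N$ its true label and weight $1/k$. Give each labeled example a weight above $|F|+|N|$, which forces the minimizer into $V$. The weighted error of $g\in V$ is then $|F|-\mathrm{val}_N(E_g,F)$. ∎

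### Proof of Proposition 4

Fix a phase $p$. By Hoeffding's inequality and a union bound, except with probability $|X|e^{-r_p/32}$, every point that is not rejected is flagged by a fresh voter with probability at most $\frac14$. If a voter $F$ does not flag $b$, then all its candidates miss $b$, so appending $b$ to $N$ lowers $\mathrm{opt}_N(F)$ by $1$. Hence each successful attack lowers $\Phi$ by at least $\frac34$.

The potential starts at most at $2B$ and stays at least $-\kappa$, which gives the bound. The failure probabilities above and those from Lemma 2 sum to at most $\delta$ for $C$ large. ∎

### Proof of Lemma 5

Any three points of a $\sigma$-admissible set reveal $\sigma$ in one of two ways. If two of them have different levels, we evaluate the table of one at the type of the other. Otherwise we interpolate their shares $\beta$. Moreover, any $q+2$ points determine $\psi$, and hence the whole set.

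Let $Y\subseteq X_{\le q}$ have $100q$ points. For a hypothesis, let $Y_j$ be the set of length-$j$ prefixes of points of $Y$ that lie in $C_j$. Let $J$ be the largest $j$ with $|Y_j|\ge3$, or $0$ if there is none. We describe the labeling of $Y$ in three parts.

- The sets $C_1,\dots,C_{J-1}$ are determined by $J$, an ordered triple from $Y$, and one of the two decoding rules. This gives at most $3q(100q)^3$ possibilities.
- The set $Y_J$ is determined by a subset of $Y$ of size at most $q+2\le3q$. If $|Y_J|\le q+1$, take one representative of each prefix. Otherwise take representatives of $q+2$ prefixes, which determine $C_J$. This gives at most $(100e/3)^{3q}$ possibilities.
- The blocks after $J$ contribute at most $2q$ prefixes. The points with a given prefix form an interval in lexicographic order, and unions of $2q$ intervals have VC dimension at most $4q$. This gives at most $(100e/4)^{4q}$ possibilities.

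The product is at most $2^{22q}\cdot2^{20q}\cdot2^{25q}<2^{100q}$, so $Y$ is not shattered. The point $x_0$ belongs to no shattered set. ∎

### Proof of Lemma 6

Append to $\tau$ two test points $x,x'$, independent given the instance, each drawn from either $Q$ or $\mathcal D_w$. We show that the four resulting laws of $(\tau,x,x')$ are within total variation distance $O_{n,q}(1/m)$ of each other. This suffices. Expanding the square in the statement gives the four probabilities of the event $f_\tau(x)=f_\tau(x')=+1$, two with a plus sign and two with a minus sign.

Condition on the blocks of the instance before $j$. This fixes $\sigma$. Each of the at most $n+T+1$ draws selects one member of block $j$. Except with probability $O_{n,q}(1/m)$ these members are distinct. Condition on a selection of distinct members. Their types are uniformly random distinct elements of $U_j$ in all four cases, and we condition on these types too.

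*Other blocks.* In every block other than $j$, both test points have natural components from bucket $w$. For the earlier blocks this uses that distinct pool members have independent prefixes. By (i), all observed components in later blocks are natural. They depend on the instance only through the types in those blocks, which are independent of blocks $1,\dots,j$. So the components outside block $j$ have the same joint law in all four cases. They are also independent of the tables and the shares $\beta$ in block $j$.

*Shares.* By (ii), $\psi$ is evaluated at no more than $q+1$ distinct nonzero points. It has $q+1$ independent uniform coefficients besides its constant term. So all observed shares $\gamma$ in block $j$ are uniform and independent of each other and of the other observed coordinates. Similarly, $\varphi_i$ is evaluated only at test points, hence at most twice. So the test shares $\beta$ are uniform and independent in every case. The law of the shares $\beta$ in $\tau$ does not depend on the case.

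*Tables: unselected members.* At most $q+1$ observed tables in block $j$ come from pools. Arrange them as rows of an array whose columns are the unselected elements of $U_j$. There are $\nu\ge m^2\Lambda^2|S_j|^{q+1}$ columns, and before overwriting the array is uniform.

Each unselected member writes $\sigma$ into a prescribed set of rows, in the column given by its type. Replace these distinct random columns by independent ones, at a cost of at most $\Lambda^2/\nu\le1/m$ in total variation.

Suppose one such overwrite, of $c$ rows, is applied to a uniform array. The density of the result with respect to the uniform law is $|S_j|^c$ times the fraction of columns that have $\sigma$ in those rows. This density has mean $1$ and variance at most $|S_j|^{q+1}/\nu$. So one overwrite moves the uniform law by at most $1/(m\Lambda)$. Random maps do not increase total variation, so all the overwrites together move it by at most $1/m$. We may therefore omit all overwrites by unselected members, at a total cost of $2/m$.

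*Tables: selected members.* The observed tables are now independent and uniform, apart from overwrites at selected types. The overwrites within $\tau$ do not depend on the case. By (ii), every table in $\tau$ that comes from a pool of block $j$ is overwritten at both test types. This is true for a test point from $Q$ because $i>i'$, and for one from $\mathcal D_w$ because $w\notin P'$.

A test table from $Q$ is overwritten at no selected type. Indeed, by (ii), (iii) and $w\in P$, each selected member lies in a pool of level at most $i$ or in a bucket of $P$. So this table is uniform, like that of a natural component.

After these modifications the four laws coincide. ∎

### Proof of Theorem 2

Let $\mathcal H$ be the union of the classes $\mathcal H_n$ on disjoint feature spaces, with each hypothesis positive outside its own space. A shattered set must admit the all-negative labeling, so it lies in one of the spaces. By Lemma 5, $\mathcal H$ has VC dimension at most $d$.

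Fix $n$ and the learner, and generate the random instance for $\mathcal H_n$. We may assume that the learner draws $n$ labeled examples at the start. Given the type of a natural component in block $j$, at most one value of $\gamma$ puts the prefix in $C_j$. So in every instance
$$\mathcal D(h=-1)\le\sum_j1/|\mathbb G_j|\le q/m.\tag{3}$$

*The adversary.* Call a pool with law $Q$ *open* for $f$ if $Q(f=+1)\ge\frac14$. If $R(f)\le\frac12$ and some pool is open, the adversary takes an open pool with lexicographically smallest $(j,i)$, breaking ties by a fixed order. It returns a draw from this pool conditioned on $f=+1$, which fools $f$. Otherwise it returns $x_0$. Given the instance, this adversary is memoryless.

*Scripts.* The *script* before round $t\le T$ records the buckets of the $n$ examples and, for each earlier round, the pool that was used or the answer $x_0$. The number of scripts depends only on $n$ and $q$.

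The *frontier* of a script is the pair $(j,i)$, where $j$ is the first block used fewer than $q$ times and $i-1$ is the number of times it was used. It exists because $t-1<q^2$. A script is *orderly* if the block and level of each pool used were lexicographically at most the frontier at that time. The frontier never decreases. So an orderly script with frontier $(j,i)$ uses no block after $j$, and uses block $j$ exactly $i-1$ times, always at a level below $i$.

Call round $t$ *bad* if its script is orderly, $R(f_t)\le\frac12$, and no pool at the frontier is open. If no round is bad, then by induction all scripts are orderly, and every round with $R(f_t)\le\frac12$ is a successful attack. It remains to show that bad rounds are unlikely.

*Removing adaptivity.* By (3), all $n$ examples are positive except with probability $nq/m$. Fix the learner's coins and an orderly script, with frontier $(j,i)$. Let $\tau$ list the examples and the points returned from pools. When this script occurs and all examples are positive, $f_t$ is a function $f_\tau$ of $\tau$ alone.

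In any fixed instance, conditioning an open pool on $f=+1$ multiplies the probability of each point by at most $4$. So the probability that the game produces this script and a given $\tau$ is at most $4^T$ times the probability of $\tau$ under independent draws from the sources of the script. It therefore suffices to bound the probability of a bad round in the experiment of Lemma 6.

*Applying Lemma 6.* Call a bucket *excluded* if it lies in the set $P'$ of some pool of block $j$ in the script. At most $q(n+T)=W/20$ buckets are excluded. For every other $w$, let $P_w$ consist of $w$ and the buckets of all sources in the script. Then $|P_w|\le n+T$, and the pool $(j,i,P_w,w)$ satisfies the hypotheses of Lemma 6.

Suppose $R(f_\tau)\le\frac12$ and $m\ge20q$. By (3), $\mathcal D(f_\tau=+1)\ge0.45$. So some bucket $w$ that is not excluded has $\mathcal D_w(f_\tau=+1)\ge0.4$. If the pool $(j,i,P_w,w)$ is not open, the difference in Lemma 6 exceeds $0.15$ in absolute value. By Markov's inequality and a union bound over $w$, this has probability $O_{n,q}(1/m)$.

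Multiply by $4^T$, sum over all scripts, and add the term $nq/m$. The probability of a bad round is $O_{n,q}(1/m)$, with a constant that does not depend on the learner. We choose $m$ so that this is at most $0.01$. The bound holds on average over the random instance, so it holds for some fixed instance. That instance supplies $\mathcal D$, $h$ and the adversary. ∎
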